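# The critical turnpike exponent in least-squares system identification with noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fixing the initial state changes the solution of a least-squares simulation error minimization (SEM) problem when the measurements are noisy. The cumulative turnpike property of Schiller and Müller requires that $\sum_j\alpha(\|y_j'-y_j^*\|)$ be bounded uniformly in the dataset size, where $y'$ and $y^*$ are the optimal outputs for a fixed and a free initial state. We ask for which functions $\alpha$ noise alone enforces such a bound. We consider models that forget their initial state exponentially and whose outputs are bounded and uniformly Lipschitz in finitely many parameters. The measurements are independent, have bounded moments, and have a density bounded below on a small cube. No identifiability, realizability, or convexity of the model class is required. We show that the property holds in probability with $\alpha(s)=s^q$ for every $q>4$, whatever the number of parameters. More precisely, the outputs differ by more than $\eta\le1$ at $k$ or more time indices with probability at most $C_\delta\,\eta^{-2}k^{-1/2+\delta}$, for every $\delta>0$. An analytic model with one state and one parameter attains this bound up to the factor $k^\delta$ and violates the property for every $q<4$. The case $q=4$ remains open.

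## 1. Introduction

Simulation error minimization (SEM) fits a state-space model by comparing its simulated output with a measured record. The simulation needs an initial state. In the training of recurrent neural networks, this state is commonly set to a fixed value instead of being optimized. A stable model soon forgets this value, so the additional cost is bounded independently of the length of the record. The learned parameters, however, act on the whole record. If the problem is nonconvex, a bounded change of the cost can select a different model and alter the output at every time.

Schiller and Müller [1] describe the absence of this effect as a *cumulative turnpike property*. For some comparison function $\alpha$, the sum of $\alpha(\|y_j'-y_j^*\|)$ over the record must be uniformly bounded. For stable models and squared losses, they obtain $\alpha(s)=s^2$ from an optimality condition on convex combinations of optimal outputs [1, Ass. 5]. This condition holds for affine least-squares problems with a convex feasible set, under exact realizability, and under disturbances of finite energy. These cases do not include a general nonlinear model fitted to data with persistent noise. The earlier analysis of truncated training in [2] also needs a geometric condition on the optimal outputs, while [3] concerns gradients at a given parameter.

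This leads to the following question. *If the optimality condition is dropped and the data are noisy, is there a function $\alpha$ that works for all stable models, and how fast must it vanish at zero?* The second part matters because $\alpha(s)=s^q$ permits about $\eta^{-q}$ time indices with a discrepancy larger than $\eta$.

Consistency results such as [4], and finite-sample bounds under quadratic growth such as [5], place an estimate near the set of best models. They do not show that two estimates choose the same part of this set. The principle that randomness separates competing solutions goes back at least to the isolation lemma [6]. Caponnetto and Rakhlin [7] showed that almost-minimizers of an empirical risk over a Donsker class have vanishing $L_2$-diameter, and convex classes are treated in [8]. Near-maximizers of Gaussian processes are studied in [9–11]. In particular, Ota [10] gives sharp bounds on their diameter in terms of the tolerance and the Gaussian width. These diameter estimates use quadratic distances, for which no bound uniform in the dataset size is possible in our setting (Theorem 2). One can instead restrict attention to the time indices at which two given models differ. A union bound over all pairs of models then produces an exponent that grows with the number of parameters.

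**Contributions.** We show that the critical exponent is four, independently of the number of parameters. For squared losses, stable models with uniformly Lipschitz outputs, and independent nondegenerate noise (Assumptions 1 and 2), the turnpike property holds in probability with $\alpha(s)=s^q$ for all $q>4$ (Theorem 1). Conversely, there is an analytic model for which every admissible $\alpha$ satisfies $\alpha(s)=O(s^4)$ at zero (Theorem 2). The two theorems also determine the worst-case probability of $k$ deviations of size $\eta$, up to a factor $k^\delta$. They are stated in Section 3. In Section 4, we derive Theorem 1 from an estimate for arbitrary near-optimal solutions, whose main step is proven in Appendix A. Section 5 contains the example.

**Notation.** We write $\mathbb N$ and $\mathbb N_+$ for the non-negative and the positive integers. Intervals of indices consist of integers. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\#$ denote the Euclidean norm, the inner product, and cardinality. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. The constants $C,c>0$ may change from line to line.

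## 2. Problem setting

In this section, we specify the model, the data, and the two optimization problems to be compared.

### 2.1. Preliminaries

Consider the model
$$x^+=f(x,u;\theta),\qquad y=h(x,u;\theta)\in\mathbb R^p .$$
The initial state and the parameter range over non-empty compact sets $\mathcal X_0\subset\mathbb R^n$ and $\Theta\subset\mathbb R^o$. We fix a deterministic input sequence and denote the resulting output at time $j\in\mathbb N$ by $y_j(x_0,\theta)$.

**Assumption 1 (Stability and Lipschitz dependence).** There exist $C_0\ge1$ and $\lambda\in(0,1)$ such that $\|y_j(x_0,\theta)\|\le C_0$ and
$$\|y_j(x_0,\theta)-y_j(\hat x_0,\hat\theta)\|\le C_0\big(\lambda^j\|x_0-\hat x_0\|+\|\theta-\hat\theta\|\big)$$
for all $j\in\mathbb N$, $x_0,\hat x_0\in\mathcal X_0$, and $\theta,\hat\theta\in\Theta$.

For $\theta=\hat\theta$, this is the incremental output stability of [1, Ass. 3]. The assumption holds if, on a compact forward invariant set containing $\mathcal X_0$, the maps $f,h$ are uniformly bounded and Lipschitz in $(x,\theta)$ and $f$ is a uniform contraction in $x$. Examples are tanh and ReLU Elman networks with bounded inputs and recurrent weights of norm at most $\lambda$.

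**Assumption 2 (Noisy measurements).** The measurements $y_j^{\mathrm d}$ are independent, and $\sup_j\mathbb E\|y_j^{\mathrm d}\|^a<\infty$ for every $a\ge1$. There exist $c_0,\sigma>0$ and points $\mu_j\in\mathbb R^p$ such that
$$\mathbb P(y_j^{\mathrm d}\in A)\ge c_0\operatorname{vol}(A)$$
for all $j$ and all Borel sets $A\subset\mu_j+[-\sigma,\sigma]^p$.

This covers an arbitrary bounded signal corrupted by i.i.d. nondegenerate Gaussian, truncated Gaussian, or uniform noise. In particular, it is compatible with the bounded data of [1]. The signal need not be related to the model class. By conditioning, one may also use random inputs and signals that are independent of the measurement noise, provided that the constants are uniform.

### 2.2. System identification

Fix a burn-in length $m\in\mathbb N$, possibly zero, and a lower semicontinuous regularizer $r:\Theta\to\mathbb R_{\ge0}$, which may depend on $N$. For $N\ge m$, the SEM cost is
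$$J(x_0,\theta):=\sum_{j=m}^N\|y_j(x_0,\theta)-y_j^{\mathrm d}\|^2+r(\theta).$$
As in [1, Prop. 3], all pairs in $\mathcal X_0\times\Theta$ are feasible. The problems with free and fixed initial state are
$$V^*:=\min_{x_0,\theta}J(x_0,\theta),\qquad V'(\bar x):=\min_\theta J(\bar x,\theta).$$
We denote their solution sets by $\mathcal S^*$ and $\mathcal S'(\bar x)$.

## 3. The turnpike phenomenon under measurement noise

In this section, we adapt the turnpike property to random data and state the main results.

### 3.1. Turnpike in probability

For $\bar x\in\mathcal X_0$, $\theta'\in\mathcal S'(\bar x)$, and $(x_0^*,\theta^*)\in\mathcal S^*$, write $y_j'=y_j(\bar x,\theta')$ and $y_j^*=y_j(x_0^*,\theta^*)$. Taking suprema over all these choices, we define
$$E_N(\alpha):=\sup\sum_{j=0}^N\alpha(\|y_j'-y_j^*\|),\qquad Q_N(\eta):=\sup\,\#\{j\in[0,N]:\|y_j'-y_j^*\|>\eta\}.$$
Both are measurable, since the solution maps have closed graphs and $\mathcal X_0\times\Theta$ is compact. The supremum over $\bar x$ also covers initial states that are estimated from the data.

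**Definition 1 (Cumulative turnpike in probability).** The SEM problem has the *cumulative turnpike property in probability* with $\alpha\in\mathcal K_\infty$ if
$$\lim_{t\to\infty}\ \sup_N\ \mathbb P\big(E_N(\alpha)>t\big)=0 .$$

**Remark 1 (Choice of the turnpike).** In [1, Def. 1], $y'$ is compared only with the closest optimal outputs. Our upper bounds concern all optimal outputs and are therefore stronger in this respect. Our examples with noise use $m=0$ and Gaussian data, where the two conventions agree. Indeed, for the stacked data vector $Y$, the function $Y\mapsto V^*-\|Y\|^2$ is concave, and $-2y^*$ is a supergradient for every optimal output $y^*$. A finite concave function is differentiable almost everywhere, so $y^*$ is almost surely unique.

The following elementary example explains why noise is needed, and why the supremum over $N$ stands outside the probability.

**Counterexample 1 (No pathwise turnpike).** Let $x^+=x/2$, $y=(\theta,x\theta)$, $\mathcal X_0=[0,1]$, $\Theta=\{-1,1\}$, $m=0$, and $r\equiv0$. Let $y_j^{\mathrm d}=(0,-1)+\nu e_j$ with $\nu\ge0$ and i.i.d. standard Gaussian $e_j$. Then, with positive probability, $\sup_NE_N(\alpha)=\infty$ for all $\alpha\in\mathcal K_\infty$. For $\nu=0$, this holds surely.

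*Proof.* Let $S_N=\sum_{j\le N}e_{j,1}$ and $D_N=\sum_{j\le N}2^{-j}(1-\nu e_{j,2})$. Up to a constant,
$$J(x_0,\theta)=-2\nu\theta S_N+2x_0\theta D_N+x_0^2\sum_{j\le N}4^{-j}.$$
If $0\le\nu S_N<D_N$, then $1\in\mathcal S'(0)$ and $-1\in\mathcal S'(1)$, so $E_N(\alpha)\ge(N+1)\alpha(2)$. For $\nu=0$, this is the case for all $N$. For $\nu>0$, recurrence of $S_N$ makes it happen infinitely often, almost surely on the event $\lim D_N>0$. This event has positive probability. ∎

### 3.2. The critical exponent

In the upper bounds, constants may depend on $\delta$, $q$, $m$, the dimensions, the diameters of $\mathcal X_0$ and $\Theta$, and the constants in Assumptions 1 and 2. They do not depend on $N$ or $r$.

**Theorem 1 (Turnpike for exponents above four).** *Let Assumptions 1 and 2 hold, and let $\delta>0$.*

a) *There exists $C$ such that, for all $N\ge m$, $\eta\in(0,1]$, and $k\in\mathbb N_+$,*
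$$\mathbb P\big(Q_N(\eta)\ge k\big)\le C\,\eta^{-2}k^{-1/2+\delta}.\tag{1}$$

b) *Let $\alpha(s)=s^q$ with $q>4$. There exists $C$ such that, for all $N\ge m$ and $t\ge1$,*
$$\mathbb P\big(E_N(\alpha)>t\big)\le C\,t^{-1/2+\delta}.\tag{2}$$
*In particular, the cumulative turnpike property holds in probability.*

The next result shows that the exponents in Theorem 1 cannot be improved, even for analytic models.

**Theorem 2 (Sharpness).** *There exist a real analytic model with $\mathcal X_0=\Theta=[0,1]$, a bounded input sequence, Gaussian measurements, and a constant $c>0$ with the following properties for $m=0$ and $r\equiv0$. Assumptions 1 and 2 hold, and for all $\eta\in(0,1/3]$ and all integers $k\ge\eta^{-4}$,*
$$\sup_N\ \mathbb P\big(Q_N(\eta)\ge k\big)\ge c\,\eta^{-2}k^{-1/2}.\tag{3}$$
*Consequently:*

a) *If Definition 1 holds with $\alpha$, then $\alpha(s)=O(s^4)$ as $s\to0$.*

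b) *For every $\alpha\in\mathcal K_\infty$, there exists $c_\alpha>0$ such that $\sup_N\mathbb P(E_N(\alpha)>t)\ge c_\alpha t^{-1/2}$ for all large $t$.*

Theorems 1 and 2 are proven in Sections 4 and 5, respectively.

**Remark 2 (Related properties).** Let $\alpha(s)=s^q$ with $q>4$. Integrating (2) shows that the mean square of the $\ell^q$-distance between $y'$ and $y^*$ is bounded uniformly in $N$. Moreover, the constructions in [1, Prop. 1 and Lem. 2] apply to each dataset separately. On the event $E_N(\alpha)\le t$, they yield at most $P$ indices outside a tube of radius $(t/P)^{1/q}$, as well as the strict dissipation inequality with storage constant $t$.

**Remark 3 (The optimality condition).** For $m=0$ and $r\equiv0$, the proof of [1, Th. 2] bounds the sum of squared discrepancies by a multiple of $V'(\bar x)-V^*+K$, where $K$ is the constant in the optimality condition. The gap $V'(\bar x)-V^*$ is bounded in probability (Section 4.2). Hence, in the example of Theorem 2, the best constant $K$ is not bounded in probability. Theorem 1 therefore cannot be obtained by verifying that condition for noisy data.

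## 4. Noise as a sufficient condition for turnpike behavior

In this section, we first show that near-optimal pairs generate similar outputs. We then use stability to show that solutions with a fixed initial state are near-optimal.

### 4.1. Noise isolates the near-optimal outputs

We start with a finite problem. Let $\varphi$ be the probability density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$, and let $\xi\in\mathbb R^d$ have independent components with density $\varphi$. Given a finite set $Z\subset[-1,1]^d$ and arbitrary offsets $c_z\in\mathbb R$, define
$$X_z(\xi):=\langle z,\xi\rangle+c_z,\qquad g_z(\xi):=\max_{z'\in Z}X_{z'}(\xi)-X_z(\xi).$$
We call $z$ an *$\varepsilon$-maximizer* if $g_z(\xi)\le\varepsilon$.

**Proposition 1 (Finite isolation estimate).** *For each $\kappa\in\mathbb N_+$, there exists $L_0$ with the following property. Let $L\ge L_0$, $d\le L^\kappa$, $\#Z\le L^\kappa$, $\varepsilon>0$, $\eta\in(0,1]$, and $k\ge1$. Then the probability that some two $\varepsilon$-maximizers differ by more than $\eta$ in at least $k$ components is at most*
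$$\frac{L^7\varepsilon}{\eta^2\sqrt k}+3L^{-\kappa}.$$

The proof is given in Appendix A. The essential point is that the exponent $7$ does not depend on $\kappa$. This keeps the number of parameters out of the exponents in the next result.

**Theorem 3 (Near-optimal pairs).** *Let Assumptions 1 and 2 hold, and let $\delta>0$. There exists $C$ such that the following holds for all $N\ge m$, $\varepsilon\ge1$, $\eta\in(0,1]$, and $k\in\mathbb N_+$. The probability that some two pairs with $J\le V^*+\varepsilon$ have outputs differing by more than $\eta$ at $k$ or more indices in $[0,N]$ is at most*
$$C\,\varepsilon\,\eta^{-2}k^{-1/2+\delta}.$$

*Proof.* We may assume that $k$ exceeds a large constant, in particular $k\ge2m$, and that $\eta\ge k^{-1/4}$. Otherwise the bound is trivial. By Assumption 1, for every $\tau\in(0,1]$ the set $\mathcal X_0\times\Theta$ can be partitioned into at most $(C/\tau)^{n+o}$ cells on which every $y_j$ varies by at most $\tau$.

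*Selecting time indices.* Take such a partition with $\tau=\eta/4$. Call a pair of cells *distant* if it contains two points, one in each cell, whose outputs differ by more than $\eta$ at $k$ or more indices in $[0,N]$. For each distant pair, fix $\lceil k/2\rceil$ such indices in $[m,N]$. At these indices, the outputs of any two points from the two cells differ by more than $\eta/2$. This defines $k^{O(1)}$ deterministic index sets.

*Splitting the noise.* We use the classical splitting of a minorized distribution; compare [12]. Let $\chi:=\min\{1/2,\,c_0(\sigma/\max\varphi)^p\}$. By Assumption 2, the measurements can be generated as follows. Each index $j$ is independently declared *smooth* with probability $\chi$. At a smooth index, $y_j^{\mathrm d}=\mu_j+\sigma\xi_j$, where $\xi_j$ has independent components with density $\varphi$. At the other indices, $y_j^{\mathrm d}$ is drawn from the remaining part of its distribution.

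By Hoeffding's inequality, each of the selected sets contains at least $\chi k/4$ smooth indices, except with probability $k^{O(1)}e^{-\chi^2k/4}\le1/k$. Assume that this holds, and let $I$ be the set of smooth indices in their union. Condition on which indices are smooth and on all measurements outside $I$.

*Reduction to a finite problem.* Stack the $\xi_j$, $j\in I$, into $\xi\in\mathbb R^d$, where $d=p\,\#I\le k^{O(1)}$. Up to a term independent of $(x_0,\theta)$,
$$-\frac{J(x_0,\theta)}{2\sigma C_0}=\langle z(x_0,\theta),\xi\rangle+c(x_0,\theta),\qquad z:=(y_j/C_0)_{j\in I}\in[-1,1]^d .$$
Here, the function $c$ is bounded above and does not depend on $\xi$.

Refine the partition so that each component of $z$ varies by at most $1/d$ on each cell. There are still $k^{O(1)}$ cells. Represent each cell by the vector $z$ of one of its points, with offset equal to the supremum of $c$ over the cell. If a vector occurs repeatedly, keep its largest offset.

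All components of $\xi$ lie in $[-1,1]$, so passing to a representative changes $\langle z,\xi\rangle$ by at most one. A pair with $J\le V^*+\varepsilon$ is therefore represented by a $(2+\varepsilon/(2\sigma C_0))$-maximizer. On the event in the theorem, two such representatives come from a distant pair of the original cells. They thus differ by more than $\eta/(2C_0\sqrt p)$ in at least $\chi k/4$ components.

Apply Proposition 1 with $L=k^{\delta/7}$ and a constant $\kappa$ so large that $d$, $\#Z$, and $k$ are at most $L^\kappa$. The conditional probability is at most $C\varepsilon\eta^{-2}k^{-1/2+\delta}+3/k$, which proves the claim. ∎

### 4.2. Stability implies near-optimality

*Proof of Theorem 1.* We argue as in [1, Prop. 3]. For $(x_0^*,\theta^*)\in\mathcal S^*$, Assumption 1 gives
$$V'(\bar x)-V^*\le J(\bar x,\theta^*)-J(x_0^*,\theta^*)\le C\sum_{j=0}^\infty\lambda^j\big(1+\|y_j^{\mathrm d}\|\big)=:E_{\mathrm r}.$$
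All moments of $E_{\mathrm r}$ are finite, so $\mathbb P(E_{\mathrm r}>k^{\delta/2})\le C/k$. Outside this event, all pairs entering $Q_N(\eta)$ satisfy $J\le V^*+k^{\delta/2}$. Theorem 3, with $\varepsilon=k^{\delta/2}$ and $\delta/2$ in place of $\delta$, proves (1).

For b), fix $q'\in(4,q)$. Decreasing $\delta$ if necessary, we may assume that $q'(1/2-\delta)>2$. Since all discrepancies are at most $2C_0$,
$$E_N(\alpha)\le C\sum_{i\ge0}2^{-iq}\,Q_N(2^{-i}).$$
By (1), the probability that $Q_N(2^{-i})\ge t2^{iq'}$ for some $i\ge0$ is at most
$$C\sum_{i\ge0}4^i\big(t2^{iq'}\big)^{-1/2+\delta}\le Ct^{-1/2+\delta}.$$
Outside this event, $E_N(\alpha)\le Ct\sum_i2^{-i(q-q')}\le Ct$. Rescaling $t$ gives (2). ∎

## 5. An example attaining the bounds

In this section, we prove Theorem 2. Consider the model
$$x^+=x/2,\qquad y=\big(u_1\cos4\pi\theta,\ u_1\sin4\pi\theta,\ u_2e^{u_3\theta},\ x\theta\big)$$
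with $u\in[0,1]^3$ and $\mathcal X_0=\Theta=[0,1]$. The measurements are $y_j^{\mathrm d}=(0,0,\psi_j,-1)+e_j$, where $\psi_j\in[-1,1]$ is deterministic and the $e_j$ are i.i.d. standard Gaussian. Assumptions 1 and 2 hold for every choice of the inputs and of the $\psi_j$.

The first two outputs run twice around a circle. The third will confine $\theta$ to a grid on which neighboring angles come from distant parameters. The transient in the fourth output can then decide between such neighbors.

**Shaping the cost.** Let $W$ be continuous on $[0,1]$. We claim that a finite block of samples with $u_1=0$ can make the third output contribute $W(\theta)$ to the cost, up to an additive constant and an error of arbitrarily small expected supremum norm.

The functions $e^{\tau\theta}$, $\tau\in[0,1]$, span a dense subspace of $C[0,1]$, because a signed measure annihilating them has vanishing moments. It thus suffices to treat $W(\theta)=ae^{\tau\theta}$. Use $\nu$ samples with $u=(0,|a|/(2\nu),\tau)$ and $\psi_j=-\operatorname{sign}a$. Up to a constant, they contribute
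$$ae^{\tau\theta}+\frac{a^2e^{2\tau\theta}}{4\nu}-\frac{|a|e^{\tau\theta}}{\nu}\sum_je_{j,3}.$$
The last two terms have expected supremum norm $O(\nu^{-1/2})$, which proves the claim.

**Construction of the dataset.** List all pairs of integers $(M_i,k_i)$, $i\ge1$, with $M_i\ge3$ odd and $k_i\ge M_i^4$, in an order in which $k_i$ is non-decreasing. Set $k_0=0$, $W_0=0$, and
$$\mathcal G_i:=\{0,1/M_i,\dots,(M_i-1)/M_i\},\qquad W_i(\theta):=120\sqrt{k_i}\,\operatorname{dist}(\theta,\mathcal G_i).$$
At stage $i$, append $k_i-k_{i-1}$ samples with $u=(1,0,0)$ and $\psi_j=0$. Then append a block realizing $W_i-W_{i-1}$ with expected error at most $2^{-i}/200$. With probability at least $1/2$, the errors of all blocks sum to at most $1/100$.

Fix a stage, omit its index, and let $N$ be its last time index. Exactly $k$ samples have $u_1=1$. Up to a constant and the accumulated error, $J=J_0+W$ with
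$$J_0(x_0,\theta)=-2\sqrt k\,\Xi\cos(4\pi\theta-\phi)+2x_0\theta D+x_0^2\theta^2\sum_{j\le N}4^{-j}.$$
Here, $(\Xi,\phi)$ are the polar coordinates of a standard Gaussian vector in $\mathbb R^2$, and $D=\sum_{j\le N}2^{-j}(1-e_{j,4})$.

We condition on $\Xi$, $D$, and the errors, and assume that $\Xi,D\in[1,2]$ and that the total error is at most $1/100$. This event has probability bounded below by a positive absolute constant, and $\phi$ remains uniformly distributed.

**Reduction to the grid.** On this event, $J_0(\bar x,\cdot)$ is $60\sqrt k$-Lipschitz. Let $\theta'\in\mathcal S'(\bar x)$, and let $\vartheta'$ be a nearest grid point. Then
$$J_0(\bar x,\vartheta')+60\sqrt k\,|\theta'-\vartheta'|\le J_0(\bar x,\theta')+W(\theta')\le\min_{\mathcal G}J_0(\bar x,\cdot)+\tfrac1{50}.\tag{4}$$
Hence $|\theta'-\vartheta'|\le1/(3000\sqrt k)$, and $\vartheta'$ minimizes $J_0(\bar x,\cdot)$ on the grid up to $1/50$.

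**Changing the optimal grid point.** Since $M$ is odd, the angles $4\pi\vartheta$, $\vartheta\in\mathcal G$, form $M$ equally spaced points on the circle. Consider one of the $(M+1)/2$ grid points $\vartheta\ge(M-1)/(2M)$. The grid point $\vartheta^-:=\vartheta-(M-1)/(2M)$ has the next angle, $4\pi\vartheta+2\pi/M$ modulo $2\pi$, and satisfies $\vartheta-\vartheta^-\ge1/3$.

Suppose that $\phi=4\pi\vartheta+\pi/M-t$ with $0\le t\le\pi/M$. For $\bar x=0$, the best grid point is $\vartheta$ and the second best is $\vartheta^-$. Their costs differ by
$$\Gamma(t)=4\sqrt k\,\Xi\,\sin(\pi/M)\sin t .$$
We have $\Gamma(0)=0$, $\Gamma(\pi/M)\ge16\sqrt k/M^2\ge16$, and $0\le\Gamma'\le8\pi\sqrt k/M$. Thus, $\Gamma(t)\in[1/10,1/2]$ on an interval of length at least $M/(20\pi\sqrt k)$. The resulting arcs of values of $\phi$ are disjoint for different $\vartheta$. Their union has probability at least $cM^2/\sqrt k$.

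Let $\phi$ lie in the arc belonging to $\vartheta$. By (4), every solution for $\bar x=0$ has $\vartheta$ as its nearest grid point. For $\bar x=1$, the last two terms of $J_0$ have total slope at least $2$ in $\theta$, so
$$J_0(1,\vartheta)-J_0(1,\vartheta^-)\ge\tfrac23-\tfrac12>\tfrac1{50}.$$
Every solution for $\bar x=1$ therefore has a different nearest grid point.

Distinct grid points give points on the unit circle at distance at least $2\sin(\pi/M)\ge4/M$. By (4), the two solutions give points at distance more than $3/M$. One of these is farther than $1/M$ from the point given by $\theta^*$. This discrepancy occurs at all $k$ indices with $u_1=1$, whence
$$\mathbb P\big(Q_N(1/M)\ge k\big)\ge cM^2k^{-1/2}.$$

*Proof of Theorem 2.* Let $M$ be the largest odd integer with $M\le1/\eta$. Then $M\ge\max\{3,1/(3\eta)\}$ and $k\ge M^4$, so the preceding estimate proves (3).

Next, $Q_N(\eta)\ge k$ implies $E_N(\alpha)>k\alpha(\eta)$. Choosing $k=\lceil\eta^{-4}\rceil$ gives
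$$\sup_N\mathbb P\big(E_N(\alpha)>\alpha(\eta)/\eta^4\big)\ge c/\sqrt2$$
for all $\eta\le1/3$, which proves a). Choosing $\eta=1/3$ and $k=\lceil t/\alpha(1/3)\rceil$ proves b). ∎

## 6. Conclusion

We studied least-squares SEM for stable models with uniformly Lipschitz outputs and independent nondegenerate measurement noise. In this setting, no optimality condition is needed for the cumulative turnpike property to hold in probability. The quadratic comparison function must, however, be given up: every exponent above four is admissible, and no exponent below four is admissible in general.

The exponent $q=4$ itself, and the necessity of the factor $k^\delta$ in (1), remain open. The exponents do not depend on the number of parameters, but our constants grow rapidly with it and are not suitable for numerical use. Closed-loop experiments and non-quadratic losses are not covered.

## Appendix A. Proof of Proposition 1

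To show that an event is unlikely, we move it by small shifts onto a much larger set without losing much density. The proof uses four ingredients:

- small shifts rarely halve the noise density (Lemma 1);
- approximately monotone families of shifts yield many disjoint translates (Lemma 2);
- only a bounded number of directions are exceptionally sensitive to the noise (Lemma 3);
- these directions can be selected in a way that is stable under shifts (Lemma 4).

Moving the boundary of a polytope along its normals is the idea behind Nazarov's perimeter estimates [13]. The random net in Lemma 2 follows the Ramsey partitions of Mendel and Naor [14]. The selection rule in Lemma 4 is a form of the exponential mechanism [15].

Throughout, $L$ is sufficiently large in terms of $\kappa$, and implied constants depend only on $\kappa$. Ties are broken by a fixed ordering of $Z$. We denote the density of $\xi$ by $\gamma$. A probability is called *negligible* if, for every $a$, it is at most $C(a,\kappa)L^{-a}$.

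**Lemma 1 (Small shifts).** *For every integer $a\ge2$, there exists $C_a$, independent of $d$, such that*
$$\mathbb P\big(\gamma(\xi+v)<\gamma(\xi)/2\big)\le C_a\|v\|^a\qquad\text{for all }v\in\mathbb R^d .$$

*Proof.* The function $\gamma^{1/a}$ is smooth and compactly supported. Where it is positive, its derivative in direction $v$ equals $a^{-1}\gamma^{1/a}\sum_iv_i(\varphi'/\varphi)(\xi_i)$. The variables $(\varphi'/\varphi)(\xi_i)$ are independent and centered, with finite moments of all orders. By the Marcinkiewicz–Zygmund inequality, this derivative has norm at most $C(a)\|v\|$ in $L^a(\mathbb R^d)$. Integrating along the shift gives
$$\int\big|\gamma^{1/a}(\xi+v)-\gamma^{1/a}(\xi)\big|^a\,d\xi\le C(a)^a\|v\|^a .$$
On the event in question, the integrand is at least $(1-2^{-1/a})^a\gamma(\xi)$. ∎

In particular, given $L^{O(1)}$ deterministic shifts of norm $O(L^{-1/10})$, the probability that one of them more than halves the density is negligible.

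**Lemma 2 (Packing translates).** *Let $\mathcal V$ be a finite subset of a Euclidean space, $B$ a measurable set, and $\psi\ge0$ an integrable function with $\psi(\xi)\le2\psi(\xi+v)$ for all $\xi\in B$ and $v\in\mathcal V$. Let $s>0$ and $\nu,M\in\mathbb N_+$. Suppose that each $\xi\in B$ is measurably assigned a set $V(\xi)\subset\mathcal V$ of $M$ points with mutual distances at least $4^\nu s$. Suppose also that*
$$\langle v-v',\xi-\xi'\rangle\ge-s^2\quad\text{for all }\xi,\xi'\in B,\ v\in V(\xi),\ v'\in V(\xi').\tag{5}$$
*Then $\int_B\psi\le2M^{-1}(\#\mathcal V)^{1/\nu}\int\psi$.*

*Proof.* Choose $\rho$ uniformly from $\{s,4s,\dots,4^{\nu-1}s\}$ and, independently, a uniformly random ordering of $\mathcal V$. Let $\mathcal N$ consist of the points that come first among all points within distance $3\rho$ of them. Distinct points of $\mathcal N$ are more than $3\rho$ apart.

Fix $v\in\mathcal V$, and let $n_i$ be the number of points of $\mathcal V$ within distance $4^is$ of $v$. If the first point within distance $4\rho$ of $v$ lies within distance $\rho$ of $v$, then it belongs to $\mathcal N$. By the inequality of arithmetic and geometric means,
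$$\mathbb P\big(\operatorname{dist}(v,\mathcal N)\le\rho\big)\ge\frac1\nu\sum_{i=0}^{\nu-1}\frac{n_i}{n_{i+1}}\ge(\#\mathcal V)^{-1/\nu}.$$
For $w\in\mathcal N$, let $B_w:=\{\xi\in B:\operatorname{dist}(w,V(\xi))\le\rho\}$. The points of $V(\xi)$ are more than $2\rho$ apart. Hence each $\xi\in B$ lies, on average, in at least $M(\#\mathcal V)^{-1/\nu}$ of the sets $B_w$.

The translates $B_w+w$ are disjoint. Indeed, suppose that $\xi+w=\xi'+w'$ with $\xi\in B_w$, $\xi'\in B_{w'}$, and $\Delta:=\|w-w'\|>3\rho$. Choose $v\in V(\xi)$ and $v'\in V(\xi')$ within distance $\rho$ of $w$ and $w'$. Then
$$\langle v-v',\xi-\xi'\rangle=-\langle v-v',w-w'\rangle\le-\Delta^2+2\rho\Delta<-3\rho^2,$$
contradicting (5). Therefore $\sum_{w\in\mathcal N}\int_{B_w}\psi\le2\int\psi$, and taking expectations proves the lemma. ∎

Now fix $T\ge1$ and set $G_z(\xi):=T+g_z(\xi)$. Define
$$b_0:=0,\qquad b_{i+1}:=b_i+30\kappa(b_i+1),\qquad H:=b_{10\kappa}.$$
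The number $H$ depends only on $\kappa$. A *label* is a tuple $\omega=(z_0,\dots,z_H)\in Z^{H+1}$. Let $F_\omega$ be the matrix with columns $(z_i-z_0)/T$, $i\in[1,H]$, and let $A_\omega:=(I_d+F_\omega F_\omega^\top)^{-1}$. The associated norm satisfies
$$\|u\|_\omega^2:=\langle u,A_\omega u\rangle=\min_{t\in\mathbb R^H}\big(\|u-F_\omega t\|^2+\|t\|^2\big).\tag{6}$$
We measure how well a label describes the neighborhood of $\xi$ by
$$\beta_\omega(\xi):=\max\Big\{\frac{G_{z_0}(\xi)}T,\ \max_{z\in Z}\frac{\|z-z_0\|_\omega}{2L\,G_z(\xi)}\Big\}\ge1 .$$

**Lemma 3 (Few sensitive directions).** *With probability at least $1-L^{-\kappa}$, some label satisfies $\beta_\omega(\xi)=1$.*

*Proof.* Let $z_0$ maximize $X_z(\xi)$, and put $a_z:=(z-z_0)/G_z(\xi)$. Starting from $U_0=\{0\}$, choose $z_i$ to maximize $\operatorname{dist}(a_z,U_{i-1})$. Denote the maximum by $\ell_i$, and set $U_i:=U_{i-1}+\mathbb Ra_{z_i}$. Then
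$$L^\kappa\ge2\sqrt d\ge\ell_1\ge\ell_2\ge\cdots .$$

*The case $\ell_{H+1}\le L$.* Stop at the first $H'\le H$ with $\ell_{H'+1}\le L$, and complete $(z_0,\dots,z_{H'})$ to a label by repeating $z_0$. Consider the unnormalized Gram–Schmidt basis obtained from $a_{z_1},\dots,a_{z_{H'}}$. By the greedy choice, the projection of any $a_z$ onto $U_{H'}$ has coefficients of modulus at most one in this basis. Back substitution gives
$$a_z=\sum_{i=1}^{H'}t_ia_{z_i}+a_z^\perp,\qquad|t_i|\le2^{H'-i},\qquad\|a_z^\perp\|\le L .$$
Each $a_{z_i}$ is a column of $F_\omega$ times a factor in $(0,1]$. By (6), $\|a_z\|_\omega^2\le L^2+4^H\le4L^2$. Since $G_{z_0}(\xi)=T$, we obtain $\beta_\omega(\xi)=1$.

*The case $\ell_{H+1}>L$ is unlikely.* In this case, one of the $10\kappa$ blocks $[b_i+1,b_{i+1}]$, which we write as $[b+1,b+w]$, satisfies
$$\ell_{b+1}\le L^{1/10}\ell_{b+w},\qquad w=30\kappa(b+1).\tag{7}$$
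Otherwise, $\ell_1>L^\kappa\ell_H>L^\kappa$.

Fix a block and points $z_0,\dots,z_b$. Let $B$ be the set of $\xi$ for which the procedure starts with these points, $\ell_{H+1}>L$, and (7) holds. The subspace $U_b$ is the same for all $\xi\in B$. Let $\Pi$ be the orthogonal projection onto $U_b^\perp$.

For $\xi\in B$ and $i\in[b+1,b+w]$, we have $L<\ell_i\le\|\Pi a_{z_i}\|\le\ell_{b+1}$. Define the unit vectors $e_i:=\Pi a_{z_i}/\|\Pi a_{z_i}\|$ and the set
$$V(\xi):=\Big\{L^{-1/5}\sum_{i=b+1}^{b+w}t_ie_i\ :\ t_i\in\{1,\dots,\lceil L^{1/10}\rceil\}\Big\}.$$
By (7), each $e_i$ has distance at least $L^{-1/10}$ from the span of its predecessors in the block. Considering the last index at which two coefficient vectors differ, we see that $V(\xi)$ consists of $\lceil L^{1/10}\rceil^w$ points with mutual distances at least $L^{-3/10}$.

Each $e_i$ is the normalization of $\Pi(z_i-z_0)$. Hence all sets $V(\xi)$ lie in a common set $\mathcal V\subset U_b^\perp$ of $L^{O(1)}$ vectors of norm at most $2wL^{-1/10}$. By Lemma 1, after removing a set of negligible probability from $B$, we have $\gamma(\xi)\le2\gamma(\xi+v)$ for all $\xi\in B$ and $v\in\mathcal V$.

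Let $\xi,\xi'\in B$ with $\xi'-\xi\in U_b^\perp$. Since $z_0$ is a maximizer at both points,
$$\langle z-z_0,\xi'-\xi\rangle=g_z(\xi)-g_z(\xi')\le G_z(\xi)\qquad\text{for all }z\in Z .$$
The vectors $e_i$ belonging to $\xi$ thus satisfy $\langle e_i,\xi'-\xi\rangle\le1/L$. It follows that $\langle v,\xi'-\xi\rangle\le1/(2L)$ for all $v\in V(\xi)$. Adding the same inequality with $\xi$ and $\xi'$ exchanged gives (5) with $s=L^{-1/2}$.

Apply Lemma 2 to $\gamma$ on each coset of $U_b^\perp$, with $\nu=\lfloor\frac15\log_4L\rfloor$. Here, $(\#\mathcal V)^{1/\nu}=O(1)$. Integrating over the cosets and restoring the negligible set yields
$$\mathbb P(B)=O(L^{-w/10})=O(L^{-3\kappa(b+1)}).$$
There are $10\kappa$ blocks and, for each, at most $L^{\kappa(b+1)}$ choices of $z_0,\dots,z_b$. Hence $\mathbb P(\ell_{H+1}>L)=O(L^{-2\kappa})$, which is at most $L^{-\kappa}$. ∎

Let $\Lambda:=\kappa(H+2)\log_2L$ and $\tau:=1/(L^3T)$. We define a partition of unity by
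$$\pi_\omega(\xi):=\frac{\beta_\omega(\xi)^{-\Lambda}}{\sum_{\omega'}\beta_{\omega'}(\xi)^{-\Lambda}} .$$

**Lemma 4 (Stable selection).**

a) *We have $\sum_\omega\int_{\{\beta_\omega>2\}}\pi_\omega\gamma\le2L^{-\kappa}$.*

b) *Let $\beta_\omega(\xi)\le2$, $\|u\|_\omega\le8LT$, and $v=\tau A_\omega u$. Then $\|v\|\le8/L^2$ and $\pi_\omega(\xi+v)\ge\pi_\omega(\xi)/2$.*

*Proof.* On the event of Lemma 3, the denominator of $\pi_\omega$ is at least one. The labels with $\beta_\omega>2$ then have total weight at most $L^{\kappa(H+1)}2^{-\Lambda}=L^{-\kappa}$. This proves a).

For b), $A_\omega\preceq I_d$ gives $\|v\|\le\tau\|u\|_\omega\le8/L^2$. By the Cauchy–Schwarz inequality,
$$|\langle z-z_0,v\rangle|\le\tau\|z-z_0\|_\omega\|u\|_\omega\le32\,G_z(\xi)/L\qquad\text{for all }z\in Z .$$
Moreover,
$$g_z(\xi+v)=g_z(\xi)-\langle z-z_0,v\rangle+\max_{z'}\big(\langle z'-z_0,v\rangle-g_{z'}(\xi)\big).$$
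For $L\ge32$, the last maximum is at most $32T/L$. Evaluating it at a point with $g_{z'}(\xi)=0$ shows that it is at least $-32T/L$. Thus,
$$|G_z(\xi+v)/G_z(\xi)-1|\le64/L\qquad\text{for all }z\in Z .$$
Every $\beta_{\omega'}$ therefore changes by a factor between $1-64/L$ and its reciprocal. We conclude that $\pi_\omega(\xi+v)\ge(1-64/L)^{2\Lambda}\pi_\omega(\xi)\ge\pi_\omega(\xi)/2$. ∎

*Proof of Proposition 1.* Set $T:=L\sqrt k$ and $R:=\eta\sqrt k/2$. We may assume that $\varepsilon\le T$, since otherwise the claimed bound exceeds one. Let $\mathcal B$ denote the event in the proposition.

*Step 1: Distant points remain distant in every norm (6).* Suppose that $z,z'$ differ by more than $\eta$ in at least $k$ components. We claim that $\|z-z'\|_\omega\ge R$ for every label. Otherwise, $z-z'=u+F_\omega t$ with $\|u\|<R$ and $\|t\|<R$. Each component of $F_\omega t$ has modulus at most $2\sqrt H\,R/T\le\eta/2$. Then at least $k$ components of $u$ exceed $\eta/2$ in modulus, contradicting $\|u\|<R$.

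Fix a label $\omega$. Write $\gamma_\omega:=\pi_\omega\gamma$ and $B_\omega:=\mathcal B\cap\{\beta_\omega\le2\}$.

*Step 2: Reduction to two separated classes.* Let $\zeta$ be a centered Gaussian vector with covariance $A_\omega$, and let $\upsilon$ be an independent uniform variable on $[0,1]$. Let $Z_-$ and $Z_+$ consist of the points $z\in Z$ for which the fractional part of $\langle z,\zeta\rangle/R+\upsilon$ lies in $[0,1/4]$ and $[1/2,3/4]$, respectively.

The fractional part of a Gaussian variable with variance at least one has density at least $1-2\sum_{i\ge1}e^{-2\pi^2i^2}\ge1/2$. A pair with $\|z-z'\|_\omega\ge R$ therefore lies in $Z_-\times Z_+$ with probability at least $1/32$. A pair with $\|z-z'\|_\omega<R/L$ does so with probability at most $2e^{-L^2/32}$, because this requires $|\langle z-z',\zeta\rangle|\ge R/4$. Except with probability $2L^{2\kappa}e^{-L^2/32}\le1/64$, we thus have
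$$\|z-z'\|_\omega\ge R/L\qquad\text{for all }z\in Z_-,\ z'\in Z_+ .\tag{8}$$

Let $B'$ be the set of $\xi\in B_\omega$ for which both classes contain an $\varepsilon$-maximizer. By Step 1 and Fubini's theorem, we can fix classes satisfying (8) and
$$\int_{B_\omega}\gamma_\omega\le64\int_{B'}\gamma_\omega .\tag{9}$$

*Step 3: An injective expansion.* For $\xi\in B'$, let $z_\pm$ maximize $X_z(\xi)$ over $Z_\pm$. Both are $\varepsilon$-maximizers. Since $\beta_\omega(\xi)\le2$ and $\varepsilon\le T$, they satisfy $\|z_\pm-z_0\|_\omega\le8LT$. For $t\in[0,1]$, define
$$u:=(1-t)z_-+tz_+,\qquad v:=\tau A_\omega(u-z_0),\qquad\Psi(\xi,t):=\big(X_{z_+}(\xi)-X_{z_-}(\xi),\ \xi+v\big).$$
The map $\Psi$ takes values in $[-\varepsilon,\varepsilon]\times\mathbb R^d$.

We show that it is injective. Suppose that $\Psi(\xi,t)=\Psi(\xi',t')$, and let $s$ be the common first component. The corresponding vectors $u$ and $u'$ are subgradients, at $\xi$ and $\xi'$, of the same convex function
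$$\max\Big\{s+\max_{z\in Z_-}X_z,\ \max_{z\in Z_+}X_z\Big\}.$$
Monotonicity of subgradients and equality of the second components give
$$0\le\langle u-u',\xi-\xi'\rangle=-\tau\|u-u'\|_\omega^2 .$$
Hence $u=u'$ and $\xi=\xi'$. Since $z_-\ne z_+$, also $t=t'$.

On each of the finitely many measurable pieces where $(z_-,z_+)$ is constant, $\Psi$ is affine. By (8), its determinant has modulus
$$\tau\|z_+-z_-\|_\omega^2\ge\tau R^2/L^2 .$$

For fixed $t$, the shift $v$ takes at most $L^{2\kappa}$ values, each of norm at most $8/L^2$. By Lemmas 1 and 4b), $\gamma_\omega(\xi)\le4\gamma_\omega(\xi+v)$ for all $\xi\in B'$ outside a set of probability at most $\rho_L$. Here, $\rho_L$ is negligible and independent of $t$ and $\omega$. Integrating over $t$ and changing variables by $\Psi$ yields
$$\int_{B'}\gamma_\omega\le\rho_L+\frac{4L^2}{\tau R^2}\cdot2\varepsilon\int\gamma_\omega=\rho_L+\frac{32L^6\varepsilon}{\eta^2\sqrt k}\int\gamma_\omega .\tag{10}$$

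*Step 4: Summation over the labels.* We have $\sum_\omega\int\gamma_\omega=1$, so the number of labels affects only the negligible term. Combining Lemma 4a), (9), and (10), we obtain
$$\mathbb P(\mathcal B)\le2L^{-\kappa}+64L^{\kappa(H+1)}\rho_L+\frac{2048L^6\varepsilon}{\eta^2\sqrt k}\le3L^{-\kappa}+\frac{L^7\varepsilon}{\eta^2\sqrt k},$$
which completes the proof. ∎
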